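# Reordering Jacobian Samples in Stochastic Hypergradient Estimation: $q$ Products per Sample Act as a Minibatch of Size $\log q$

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic hypergradient estimators approximate the powers of a mean Jacobian by products of Jacobian samples. Terashita & Hara (2025) reduce the variance by mixing several such products, but every product they use keeps the samples in order of arrival. This paper asks what is gained by mixing different *orders*, and what that costs. We show that mixing all orders changes the worst-case stability condition from $\rho^2+\sigma^2<1$ to $\rho^2+\nu^2<1$. Here $\rho$ is the contraction factor, $\sigma^2$ is the usual noise variance, and $\nu^2$ is a weak variance that can be smaller by a factor of the dimension. We then determine, up to universal constants, how many samples the best mixture needs for relative bias $\epsilon$ and relative root-mean-square error $\delta$ with $q$ vector-Jacobian products per sample. With $\kappa=1/(1-\rho)$, the answer is

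$$\frac{\kappa^2\sigma^2}{\delta^2}+\Big(\kappa+\kappa^2\nu^2+\frac{\kappa^2\sigma^2}{1+\ln q}\Big)\ln\frac1\epsilon .$$

A recursive random splitting of the samples attains this bound.

## 1 Introduction

Implicit differentiation reduces the hypergradient of an outer-cost $f$ at a fixed point $x(\lambda)=\varphi(x(\lambda),\lambda)$ to a linear system:

$$\mathrm d_\lambda f=\partial_\lambda\varphi\,w^*+\partial_\lambda f,\qquad w^*=(I-A)^{-1}c,\qquad A=\partial_x\varphi,\quad c=\partial_xf .$$

In stochastic problems, $A$ is available only through vector-Jacobian products (VJPs) with independent samples $\hat A_1,\dots,\hat A_M$. A product of $m$ distinct samples is unbiased for $A^m$, so combinations of such products estimate the Neumann series of $w^*$ with exponentially small bias. Small bias matters whenever estimates are averaged over workers or outer steps, since averaging removes only variance.

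The stochastic fixed-point method (StocFP) and stochastic recurrent backpropagation (StocRB) each use one product per power. MixedFP (Terashita & Hara, 2025) spends two VJPs per sample to average all products of $m$ *consecutive* samples. These are $M-m+1$ of the $M!/(M-m)!$ available products. Jacobians do not commute, so even two orders of the same samples give different estimates. How much do the remaining products help, and how much of that help can be had with $q$ VJPs per sample?

Our contributions are the following.

- The mixture of all orders (FullFP) has the same mean as StocFP and converges in mean square whenever $\rho^2+\nu^2<1$, however large $\sigma$ is. This threshold is sharp. StocFP, StocRB and MixedFP can diverge exponentially once $\rho^2+\sigma^2>1$.
- A randomized method (SplitFP) approximates the mixture of all $n!$ orders of $n$ samples with $e^{O(\sigma\sqrt n)}$ VJPs per sample and $O(\log n)$ stored vectors.
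- We prove a bias–variance lower bound for every mixture with $q$ VJPs per sample, allowing negative and random weights. It holds already for ridge regression.
- Together these results give the sample complexity in the abstract, tight in all six parameters.

## 2 Related Work

Products of independent samples underlie the inverse-Hessian estimators of Agarwal et al. (2017) and Koh & Liang (2017), and the hypergradient estimators of Ji et al. (2021) and Grazzi et al. (2021). The closest work is Terashita & Hara (2025), who mix these estimators and add Krasnosel'skiĭ–Mann (KM) stepsizes. These methods need stepsizes small enough, or batches large enough, to control the multiplicative noise. Klochkov & Liu (2024) study this requirement for influence functions. Our lower bound shows that it is unavoidable for mixtures with bounded $q$, and our upper bounds go past it.

Other works change the estimator itself. Bohne et al. (2026) mirror Hessian samples around a reference matrix. Dereziński et al. (2021) and Liu & Schäfer (2026) correct the bias of an inverted sample average. Such estimators are not mixtures in the sense studied here.

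That symmetrization minimizes variance is classical (Halmos, 1946; Hoeffding, 1948). Its cost is usually avoided by keeping only increasing index sequences (Kong & Valiant, 2017) or cyclic windows (Chopin et al., 2024). We know of no earlier result quantifying the trade-off between reordering and matrix-vector products.

Our proofs borrow three ideas. The weak variance, and its role in suppressing crossing terms, come from Bandeira et al. (2023). Recursive random halving is the divide-and-color technique of Kneis et al. (2006). The rank argument follows Nisan (1991). It leads to a chain-counting problem of the kind studied by Johnson et al. (2015), here with a separate constraint for each element.

## 3 Hypergradient Estimation by Mixtures of Jacobian Products

### 3.1 Two Variances of a Stochastic Jacobian

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

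**Assumption 1.** *The $\hat A_i$ are independent copies of a random $d\times d$ matrix $\hat A=A+\Delta$ with $\mathbb E\Delta=0$. For constants $\rho\in[1/2,1)$ and $\sigma,\nu>0$:*

(i) $\|A\|\le\rho$;

(ii) $\mathbb E\|\Delta x\|^2\le\sigma^2\|x\|^2$ *for every vector $x$;*

(iii) $\mathbb E\langle B,\Delta\rangle^2\le\nu^2\|B\|_F^2$ *for every matrix $B$.*

Put $\kappa=1/(1-\rho)$. Individual samples need not be contractions. Averaging minibatches of size $g$ divides $\sigma^2$ and $\nu^2$ by $g$.

**Example 1** (Ridge regression). Let $s$ be uniform on $\{\pm1\}^d$, let $c=e_1$ and $\gamma=\sigma/\sqrt{d-1}$, and set

$$\hat A=aI-\gamma(ss^\top-I).\tag{1}$$

This is the Jacobian $I-\gamma(ss^\top+\mu I)$ of a gradient step for ridge regression, with $a=1-\gamma(1+\mu)$. We have $A=aI$, $\mathbb E\Delta^2=\sigma^2I$, and

$$\mathbb E\langle B,\Delta\rangle^2=\gamma^2\sum_{x<y}(B_{xy}+B_{yx})^2\le2\gamma^2\|B\|_F^2 .$$

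Thus Assumption 1 holds when $|a|\le\rho$ and $\nu^2\ge2\sigma^2/(d-1)$.

### 3.2 Mixtures

Consider an algorithm that performs $Q\le qM$ VJPs, where $q\ge1$, of the form

$$y_t=\hat A_{i_t}x_t,\qquad x_t=\beta_{t,0}\,c+\sum_{1\le u<t}\beta_{t,u}\,y_u ,\tag{2}$$

and returns $\hat w=x_{Q+1}$. The indices $i_t$ and real coefficients $\beta_{t,u}$ may be random but are independent of the samples. Treating the samples as noncommuting symbols, expand the output over words $\omega=(\omega_1,\dots,\omega_j)$:

$$\hat w=\sum_\omega a_\omega\,\hat A_{\omega_j}\cdots\hat A_{\omega_1}c .$$

We call the algorithm a **mixture with budget $q$** if the $a_\omega$ are integrable and $a_\omega=0$ whenever $\omega$ repeats an index. Then $\mathbb E\hat w=p(A)c$, where $p(a)=\sum_\omega\mathbb E[a_\omega]\,a^{|\omega|}$ is the *mean polynomial*.

StocFP applies the maps $T_i(w)=\hat A_iw+c$ to $c$ in the order $i=1,\dots,M$. StocFP, StocRB and MixedFP are mixtures with $q\le2$ and $p(a)=\sum_{m=0}^Ma^m$. They remain mixtures under any prescribed KM stepsizes, momentum, minibatching or iterate averaging.

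## 4 Variance Reduction by Reordering

Section 4.1 analyzes the mixture of all orders, Section 4.2 approximates it on a budget, and Section 4.3 shows that the resulting trade-off is optimal. Proofs are in the appendix.

### 4.1 Fully Mixed Fixed-Point Iteration (FullFP)

For an index set $S$, let $\bar T_S$ be the composition of the maps $(T_i)_{i\in S}$, averaged over all $|S|!$ orders. Equivalently,

$$\bar T_\emptyset(w)=w,\qquad \bar T_S(w)=\frac1{|S|}\sum_{i\in S}\hat A_i\,\bar T_{S\setminus i}(w)+c.\tag{3}$$

**Remark 1.** *Take any mixture with the mean polynomial of StocFP, and average it over its own randomness and over all relabelings of the samples. The result is $\bar T_{\{1,\dots,M\}}(c)$. By Jensen's inequality, FullFP has the least variance among these mixtures.*

**Theorem 4.1** (FullFP). *Suppose Assumption 1 holds and $\sqrt{\rho^2+\nu^2}\le1-\theta$ with $\theta>0$. If $|S|=n\ge16\sigma^2/\theta^2$, then for every $w$,*

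$$\|\bar T_S(w)-w^*\|_{L^2}\le e^{-\theta n/2}\|w-w^*\|+\frac{6\sigma}{\theta\sqrt n}\|w^*\| .$$

The vectors $\bar T_{S\setminus i}(w)$ in (3) share almost all of their samples. Even so, the average over $i$ suppresses $\sigma$ as a fresh minibatch would, and the dependence costs only $\nu$.

**Proposition 4.2** (Thresholds).

(i) *In Example 1 with $a=\rho$, StocFP, StocRB and MixedFP on $M$ samples have second moment at least $(\rho^2+\sigma^2)^M$.*

(ii) *Let $d=1$, $c=1$ and $\hat A=\rho\pm\nu$ with equal probabilities. If $\rho^2+\nu^2>1$, every mixture with the mean polynomial of StocFP has second moment exponentially large in $M$.*

For example, take (1) with $a=1/2$, $\gamma=1/4$ and any $d\ge14$. The three existing estimators diverge exponentially. FullFP, with the same samples and the same mean, has mean squared error $O(d/M)$ once $M$ exceeds a constant multiple of $d$.

### 4.2 SplitFP: Mixing by Recursive Random Splitting

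Recursion (3) costs $2^{n-1}$ VJPs per sample. SplitFP samples the orders instead, and averages at every scale. For $n=|S|$ a power of two, define $\hat T_S(w)$ as follows, with fresh randomness in every call.

> If $n=1$ or $\sigma^2n\le1$, apply the maps $(T_i)_{i\in S}$ to $w$ in a uniformly random order.
>
> Otherwise, draw $K_n=\lfloor e^{11\sigma\sqrt n}\rfloor$ independent uniform subsets $S_k\subset S$ of size $n/2$, and return
> $$\hat T_S(w)=\frac1{K_n}\sum_{k=1}^{K_n}\hat T_{S\setminus S_k}\big(\hat T_{S_k}(w)\big).$$

The output is a convex combination of StocFP runs in different orders. Depth-first evaluation stores $O(\log n)$ vectors.

**Theorem 4.3** (SplitFP). *Suppose Assumption 1 holds, $\rho^2+\nu^2\le1$ and $t:=\sigma\sqrt n>1$. Then $\hat T_S(w)$ uses at most $e^{38t}$ VJPs per sample, its mean given the samples is $\bar T_S(w)$, and*

$$\|\hat T_S(w)-\bar T_S(w)\|_{L^2}\le e^{-t}\big(\|w-w^*\|+\|w^*\|\big).$$

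**Corollary 4.4.** *Suppose also that $\sqrt{\rho^2+\nu^2}\le1-\theta$, $t\ge3$ and $\theta n\ge24t$. Start from $c$ and apply SplitFP successively to disjoint blocks of $n$ samples. After any number of blocks, the result has the same mean as StocFP and $L^2$ error at most $\|w^*\|$.*

The smallest admissible $n$ gives a budget with $\ln q=O(1+\sigma^2/\theta)$, independent of the total number of samples.

### 4.3 Optimality of the Logarithmic Gain

**Theorem 4.5** (Lower bound). *Let $0<\epsilon\le1/2$. Suppose a mixture with $M$ samples and budget $q$ satisfies $\|\mathbb E\hat w-w^*\|\le\epsilon\|w^*\|$ in Example 1 for every $a\in[1-3/\kappa,\,1-1/\kappa]$. Then at $a=1-2/\kappa$,*

$$\mathbb E\|\hat w\|^2\ge\frac{\|w^*\|^2}{81\epsilon^2}\exp\Big(-\frac{400\,M(1+\ln q)}{\kappa^2\sigma^2}\Big).$$

The mean of StocFP corresponds to $\epsilon=\rho^{M+1}\le e^{-M/\kappa}$. Keeping that mean with bounded variance as $M\to\infty$ therefore requires $1+\ln q\ge\kappa\sigma^2/200$. So the exponential dependence on $\sigma^2$ in Corollary 4.4 is necessary.

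**Remark 2.** *Replacing $(\hat A,c)$ by $((1-\eta)I+\eta\hat A,\ \eta c)$ changes neither $w^*$ nor the set of mixtures. In Example 1 with $\mu>0$, a small $\eta$ makes every sample a strict contraction. The lower bound thus also applies to problems satisfying the samplewise contraction assumption of Terashita & Hara (2025), with $\kappa$ and $\sigma$ measured before rescaling.*

Let $M^*$ be the least $M$ for which some mixture with budget $q$ satisfies

$$\|\mathbb E\hat w-w^*\|\le\epsilon\|w^*\|\qquad\text{and}\qquad\|\hat w-w^*\|_{L^2}\le\delta\|w^*\|\tag{4}$$

in every dimension, for every $c$ and every distribution obeying Assumption 1.

**Theorem 4.6** (Sample complexity of mixing). *Let $\nu\le\sigma$, $q\ge1$, $0<\epsilon\le\delta\le1$ and $\epsilon\le1/100$. Up to universal constant factors,*

$$M^*\asymp\frac{\kappa^2\sigma^2}{\delta^2}+\Big(\kappa+\kappa^2\nu^2+\frac{\kappa^2\sigma^2}{1+\ln q}\Big)\ln\frac1\epsilon .$$

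| Method | VJPs per sample | $R$ |
|---|---|---|
| Minibatch StocFP | $1$ | $\kappa+\kappa^2\sigma^2$ |
| MixedFP-KM, any prescribed tuning | $2$ | at least $\kappa+\kappa^2\sigma^2$ |
| **Minibatch SplitFP** (optimal) | $q$ | $\kappa+\kappa^2\nu^2+\kappa^2\sigma^2/(1+\ln q)$ |
| **Best mixture** | $1/\epsilon$ or more | $\kappa+\kappa^2\nu^2$ |

Table 1: The number of samples needed for (4) has order $\kappa^2\sigma^2/\delta^2+R\ln(1/\epsilon)$.

Reordering does not improve the order of the statistical term $\kappa^2\sigma^2/\delta^2$. It lowers the price of small bias, where it acts like a minibatch of size $\ln q$ until the floor set by $\nu$ is reached. For well-conditioned ridge regression with fixed $\delta$, the requirement falls from $d\ln(1/\epsilon)$ samples to $d+\ln(1/\epsilon)$.

## 5 Conclusion

Mixing the orders of Jacobian samples replaces the usual noise variance by the weak variance, and $q$ VJPs per sample deliver a factor $\Theta(\log q)$ of that gain. Because the gain is logarithmic, reordering is useful when samples are scarce, and fresh samples are preferable when VJPs are the only cost.

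The results are theoretical, and the constants in SplitFP are not tuned for practical use. The lower bound covers mixtures only. It does not cover coefficients that depend on the samples, or estimators that repeat a sample within a product and cancel the resulting bias by other means. The logarithmic law should not be expected for those.

## A Theoretical Analysis of FullFP

### A.1 An Exchange Inequality

**Lemma A.1.** *Suppose Assumption 1 holds. Let $F_1,\dots,F_n$ be square-integrable vector functions of $\hat A_1,\dots,\hat A_n$ such that $F_i$ does not depend on $\hat A_i$. Then*

$$\Big\|\frac1n\sum_i\hat A_iF_i\Big\|_{L^2}\le\Big(\sqrt{\rho^2+\nu^2}+\frac\sigma{\sqrt n}\Big)\max_i\|F_i\|_{L^2}.$$

*Proof.* (Crossing terms) For a scalar random variable $h$, Assumption 1(iii) gives

$$\|\mathbb E[h\Delta]\|_F=\sup_{\|B\|_F=1}\mathbb E[h\langle B,\Delta\rangle]\le\nu\|h\|_{L^2}.$$

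Let $\Delta,\Delta'$ be independent copies, and let $f=f(\Delta')$ and $g=g(\Delta)$ be random vectors. By independence and Cauchy–Schwarz,

$$\mathbb E\langle\Delta f,\Delta'g\rangle=\sum_{x,y,z}\mathbb E[\Delta_{xy}g_z]\,\mathbb E[\Delta'_{xz}f_y]\le\Big(\sum_z\|\mathbb E[g_z\Delta]\|_F^2\Big)^{1/2}\Big(\sum_y\|\mathbb E[f_y\Delta']\|_F^2\Big)^{1/2}.$$

The right side is at most $\nu^2\|f\|_{L^2}\|g\|_{L^2}$.

Now let $G_i$ be any square-integrable functions of the samples, with $G_i$ not depending on $\hat A_i$. For $i\ne j$, condition on all samples other than $i$ and $j$, apply this bound, and use Cauchy–Schwarz again. This gives $\mathbb E\langle\Delta_iG_i,\Delta_jG_j\rangle\le\nu^2\|G_i\|_{L^2}\|G_j\|_{L^2}$. Assumption 1(ii) bounds the diagonal terms, so

$$\Big\|\sum_i\Delta_iG_i\Big\|_{L^2}\le\sigma\Big(\sum_i\|G_i\|_{L^2}^2\Big)^{1/2}+\nu\sum_i\|G_i\|_{L^2}.\tag{5}$$

(Orthogonal decomposition) Let $F_i=\sum_{J\not\ni i}F_i^J$ be the Hoeffding decomposition. The component $F_i^J$ depends only on the samples in $J$ and has mean zero in each of them. Components with different $J$ are orthogonal. The $J$-component of $\sum_i\hat A_iF_i$ is

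$$\sum_{i\notin J}AF_i^J+\sum_{i\in J}\Delta_iF_i^{J\setminus i}.$$

Put $t_{iJ}=\|F_i^{J\setminus i}\|_{L^2}$. By (5), this component has norm at most $X_J+Y_J$, where

$$X_J=\rho\sum_{i\notin J}t_{iJ}+\nu\sum_{i\in J}t_{iJ},\qquad Y_J=\sigma\Big(\sum_{i\in J}t_{iJ}^2\Big)^{1/2}.$$

For each $i$, both $\sum_{J\not\ni i}t_{iJ}^2$ and $\sum_{J\ni i}t_{iJ}^2$ equal $\|F_i\|_{L^2}^2$. Applying Cauchy–Schwarz to the $n$ terms of $X_J$, we get

$$\sum_JX_J^2\le n(\rho^2+\nu^2)\sum_i\|F_i\|_{L^2}^2,\qquad\sum_JY_J^2=\sigma^2\sum_i\|F_i\|_{L^2}^2 .$$

The triangle inequality in $\ell^2$ finishes the proof. $\square$

### A.2 Proof of Theorem 4.1

Let $r_k=\|\bar T_S(w)-w^*\|_{L^2}$ for $|S|=k$. From (3) and $w^*=Aw^*+c$,

$$\bar T_S(w)-w^*=\frac1k\sum_{i\in S}\hat A_i\big(\bar T_{S\setminus i}(w)-w^*\big)+\frac1k\sum_{i\in S}\Delta_iw^* .$$

Lemma A.1 gives

$$r_k\le\Big(\sqrt{\rho^2+\nu^2}+\frac\sigma{\sqrt k}\Big)r_{k-1}+\frac\sigma{\sqrt k}\|w^*\|.\tag{6}$$

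For $0\le k\le n$ we have $\sum_{l=k+1}^nl^{-1/2}\le2(\sqrt n-\sqrt k)\le2(n-k)/\sqrt n$. Since $2\sigma/\sqrt n\le\theta/2$,

$$\prod_{l=k+1}^n\Big(1-\theta+\frac\sigma{\sqrt l}\Big)\le e^{-\theta(n-k)/2}.$$

Unrolling (6) yields

$$r_n\le e^{-\theta n/2}r_0+\sigma\|w^*\|\sum_{k=1}^nk^{-1/2}e^{-\theta(n-k)/2}.$$

One factor in the sum decreases with $k$ and the other increases. By Chebyshev's sum inequality, the sum is at most $\frac1n\cdot2\sqrt n\cdot(1-e^{-\theta/2})^{-1}\le6/(\theta\sqrt n)$. $\square$

## B Theoretical Analysis of SplitFP

### B.1 Proof of Theorem 4.3

A uniform half followed by uniform orders of both halves is a uniform order. The maps are affine and the calls use independent randomness. By induction, the mean of $\hat T_S(w)$ given the samples is therefore $\bar T_S(w)$.

The number of VJPs per sample is the product $K_nK_{n/2}\cdots$ over the levels that split. Its logarithm is at most $11t\sum_{l\ge0}2^{-l/2}\le38t$.

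Put $\Phi(w)=\|w-w^*\|_{L^2}+\|w^*\|$. From (6) and $\rho^2+\nu^2\le1$,

$$\Phi(\bar T_S(w))\le\prod_{k=1}^n\Big(1+\frac\sigma{\sqrt k}\Big)\Phi(w)\le e^{2\sigma\sqrt n}\Phi(w).\tag{7}$$

We prove by induction, for every power of two $n$, that

$$\Phi(\hat T_S(w))\le2e^{2\sigma\sqrt n}\Phi(w).\tag{8}$$

It suffices to treat deterministic $w$. Conditioning and the triangle inequality then extend (8) to any $w$ independent of the samples in $S$ and of the call's randomness.

(Base cases) If $n=1$, then $\hat T_S=\bar T_S$, so both (8) and the theorem's error bound hold. Suppose $\sigma^2n\le1$. For any $v$ independent of $\hat A_i$,

$$\|T_i(v)-w^*\|_{L^2}^2=\|A(v-w^*)\|_{L^2}^2+\|\Delta_iv\|_{L^2}^2\le\rho^2\|v-w^*\|_{L^2}^2+\sigma^2\Phi(v)^2.\tag{9}$$

Each step therefore multiplies $\|v-w^*\|_{L^2}^2+\|w^*\|^2$ by at most $1+2\sigma^2$. Hence $\Phi(\hat T_S(w))\le\sqrt2\,e^{\sigma^2n}\Phi(w)$, which implies (8).

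(Inductive step) Let $n\ge2$ and $t=\sigma\sqrt n>1$, and put $W_k=\hat T_{S\setminus S_k}(\hat T_{S_k}(w))$. Given $S_k$, the two calls use disjoint samples. Two applications of (8) give

$$\Phi(W_k)\le4e^{2\sqrt2\,t}\Phi(w)\le4e^{3t}\Phi(w).$$

Given the samples, the $W_k$ are independent and identically distributed with mean $\bar T_S(w)$. Since $K_n\ge16e^{8t}$,

$$\|\hat T_S(w)-\bar T_S(w)\|_{L^2}^2\le\frac{\|W_1-w^*\|_{L^2}^2}{K_n}\le e^{-2t}\Phi(w)^2.$$

This is the error bound of the theorem. Combined with (7), it also proves (8). $\square$

### B.2 Proof of Corollary 4.4

Every order of composition has the same mean. Suppose the input to a block has $L^2$ error at most $\|w^*\|$. This holds initially because $c-w^*=-Aw^*$. The condition $\theta n\ge24t$ implies $n\ge16\sigma^2/\theta^2$ and $6\sigma/(\theta\sqrt n)\le1/4$. Apply Theorems 4.1 and 4.3 conditionally on the input. The output has error at most $(e^{-12t}+\frac14+2e^{-t})\|w^*\|\le\|w^*\|$. $\square$

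## C Lower Bounds for Mixtures

### C.1 Counting the Words of a Mixture

In this subsection the indices and coefficients in (2) are fixed, and $q_i$ is the number of VJPs that use sample $i$. A word is *active* if $a_\omega\ne0$.

**Lemma C.1.** *Fix an index set $S$ and $i\in S$. Among the active words that are orderings of $S$, the set of indices preceding $i$ takes at most $q_i$ values.*

*Proof.* The coefficient $a_\omega$ is the sum of $\beta_{Q+1,t_j}\cdots\beta_{t_2,t_1}\beta_{t_1,0}$ over all $t_1<\dots<t_j$ with $i_{t_l}=\omega_l$. For a concatenation $u\,i\,u'$, group this sum by the time assigned to the middle letter:

$$a_{u\,i\,u'}=\sum_{t:\,i_t=i}\phi_t(u)\,\psi_t(u')$$

for some functions $\phi_t,\psi_t$. Hence the matrix $(a_{u\,i\,u'})_{u,u'}$ has rank at most $q_i$.

For each predecessor set $P$ that occurs, choose an active ordering $u_P\,i\,u'_P$ of $S$ in which $u_P$ lists $P$. The word $u_P\,i\,u'_{P'}$ repeats an index unless $P\subseteq P'$. When the sets are listed by size, the submatrix indexed by $(P,P')$ is therefore triangular with nonzero diagonal. Its size is at most $q_i$. $\square$

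**Lemma C.2.** *Let $\Pi$ be a nonempty set of orderings of $S$ in which the predecessor set of each $i$ takes at most $q_i$ values. Then*

$$|\Pi|\le\prod_{i\in S}3e(1+\ln q_i).$$

*Proof.* Mark a subset $J\subseteq S$. The marked letters cut an ordering $\pi$ into runs $B$ of unmarked letters. The predecessor sets of the marked letters determine their positions, and they determine each run as a set. There are at most $\prod_{i\in J}q_i$ possibilities for these predecessor sets, and each is shared by at most $\prod_B|B|!$ orderings. Thus

$$\sum_{\pi\in\Pi}\frac1{\prod_B|B|!}\le\prod_{i\in J}q_i .$$

Jensen's inequality gives

$$\ln|\Pi|\le\sum_{i\in J}\ln q_i+\frac1{|\Pi|}\sum_{\pi\in\Pi}\sum_B\ln|B|!\,.\tag{10}$$

Now mark each $i$ independently with probability $m_i=1/(1+\ln q_i)$. The first sum in (10) has expectation at most $|S|$.

For the second sum, fix $\pi$ and put $m(B)=\sum_{i\in B}m_i$. By the AM–GM inequality, $|B|!\le|B|^{|B|}\le\prod_{i\in B}(m(B)/m_i)$. Writing $B(i)$ for the run containing $i$, we obtain

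$$\sum_B\ln|B|!\le\sum_{i\notin J}\ln\frac{m(B(i))}{m_i}.$$

Condition on $i$ being unmarked, and let $j_1,j_2,\dots$ be the letters after $i$. Their expected contribution to $m(B(i))$ is at most $\sum_lm_{j_l}\prod_{k<l}(1-m_{j_k})$. This is the probability that one of them is marked, so it is at most $1$. The same holds for the letters before $i$. Hence $\mathbb E[m(B(i))\mid i\notin J]\le3$.

By Jensen's inequality, $\mathbb E\sum_B\ln|B|!\le\sum_i\ln(3/m_i)$. Taking expectations in (10) proves the lemma. $\square$

**Lemma C.3.** *A mixture with budget $q$ has at most $(3eM(1+\ln q))^j/j!$ active words of length $j$.*

*Proof.* Put $\ell_i=3e(1+\ln q_i)$ if $q_i\ge1$, and $\ell_i=0$ otherwise. By Lemmas C.1 and C.2, the count is at most

$$\sum_{|S|=j}\prod_{i\in S}\ell_i\le\frac{(\sum_i\ell_i)^j}{j!}.$$

Finally, $\ell_i\le3e(\ln q+q_i/q)$ and $\sum_iq_i\le qM$. $\square$

### C.2 From Small Bias to Large Coefficients

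Put $h=1/\kappa$ and $a_0=1-2h$. For a real polynomial $p$, write $p(a)=\sum_jp_j(a-a_0)^j$ and $G(a)=1-(1-a)p(a)$. When $A=aI$, a mixture with mean polynomial $p$ has relative bias $|G(a)|$.

**Lemma C.4.** *If $|G|\le\epsilon\le1/2$ on $[a_0-h,a_0+h]$, then for every $\Lambda>0$,*

$$\sum_j\frac{j!\,p_j^2}{\Lambda^j}\ge\frac1{4h^2}\cdot\frac{e^{-49\Lambda h^2}}{81\epsilon^2}.$$

*Proof.* Let $g(\zeta)=G(a_0+h(\zeta+\zeta^{-1})/2)$ and $\zeta_1=2+\sqrt3$. Then $|g|\le\epsilon$ on the unit circle, and $g(\zeta_1)=G(1)=1$. By Hadamard's three-circle theorem, $|g|\ge1/\epsilon$ somewhere on the circle $|\zeta|=\zeta_1^2$.

The corresponding complex point $a$ satisfies $|a-a_0|\le7h$ and $|1-a|\le9h$. Hence $|p(a)|\ge(1/\epsilon-1)/(9h)\ge1/(18h\epsilon)$. On the other hand, Cauchy–Schwarz gives

$$|p(a)|^2\le e^{49\Lambda h^2}\sum_j\frac{j!\,p_j^2}{\Lambda^j}.\qquad\square$$

### C.3 Proof of Theorem 4.5

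Take $a=a_0$ and condition on the algorithm's randomness. Substituting $\hat A_i=a_0I+\Delta_i$ in (2) gives an algorithm of the same form in the $\Delta_i$, with the same indices. Write its output as $\sum_\omega b_\omega\Delta_{\omega_j}\cdots\Delta_{\omega_1}c$. Its active words are subwords of the original ones, so it is again a mixture with budget $q$.

Let $N_j$ be its number of active words of length $j$, and let $B_j=\sum_{|\omega|=j}b_\omega$. Replacing every $\Delta_i$ by the scalar $a-a_0$ shows that $B_j$ has mean $p_j$ over the algorithm's randomness.

Let $s^{(i)}$ be the sign vector of sample $i$. Products of distinct signs, multiplied by standard basis vectors, form an orthonormal system in $L^2$. For a word without repeated indices,

$$\Delta_{\omega_j}\cdots\Delta_{\omega_1}e_1=(-\gamma)^j\sum_{\substack{x_0=1\\x_l\ne x_{l-1}}}\ \prod_{l=1}^js^{(\omega_l)}_{x_{l-1}}s^{(\omega_l)}_{x_l}\;e_{x_j}.\tag{11}$$

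The sum consists of $(d-1)^j$ members of the system, each of degree $2j$ in the signs. So the degree-$2j$ part of $\hat w$ involves at most $N_j(d-1)^j$ members, and their coefficients sum to $(-\gamma)^j(d-1)^jB_j$. By Cauchy–Schwarz, its squared $L^2$ norm is at least

$$\gamma^{2j}(d-1)^jB_j^2/N_j=\sigma^{2j}B_j^2/N_j,\tag{12}$$

read as zero when $N_j=0$.

Sum over $j$, apply Lemma C.3, and average over the algorithm's randomness using $\mathbb EB_j^2\ge p_j^2$. This gives

$$\mathbb E\|\hat w\|^2\ge\sum_j\frac{j!\,p_j^2}{\Lambda^j},\qquad\Lambda=\frac{3eM(1+\ln q)}{\sigma^2}.$$

Lemma C.4 finishes the proof, since $\|w^*\|^2=1/(4h^2)$ and $147e<400$. $\square$

### C.4 Proof of Proposition 4.2

(i) Each of the three estimators combines products with nonnegative weights and gives weight one to $\hat A_M\cdots\hat A_1c$ (Terashita & Hara, 2025, Remarks 1 and 2). Expand any such product using $\hat A_i=\rho I+\Delta_i$ and (11). All its nonzero coefficients of degree $2j$ have sign $(-1)^j$, so any two products have nonnegative inner product in $L^2$. The second moment is therefore at least $\mathbb E\|\hat A_M\cdots\hat A_1c\|^2=(\rho^2+\sigma^2)^M$.

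(ii) By Remark 1 it suffices to consider FullFP. For scalars, the identity $\binom Mm^{-1}=(M+1)\int_0^1\eta^m(1-\eta)^{M-m}d\eta$ gives

$$\bar T_{\{1,\dots,M\}}(1)=(M+1)\int_0^1\prod_{i=1}^M(1-\eta+\eta\hat A_i)\,d\eta .$$

Its second moment is

$$(M+1)^2\iint_{[0,1]^2}\big[(1-\eta+\eta\rho)(1-\eta'+\eta'\rho)+\eta\eta'\nu^2\big]^M\,d\eta\,d\eta' .$$

The bracket is continuous and nonnegative, and it equals $\rho^2+\nu^2>1$ at $(1,1)$. So the integral grows exponentially. $\square$

## D Proof of Theorem 4.6

Put $L=\ln(1/\epsilon)$, so that $L>4$.

### D.1 Upper Bound

Start from $c$. A step applies $w\mapsto\hat Aw+c$, with $\hat A$ the average of a fresh minibatch. After $k$ steps, in any mixture of orders, the relative bias is at most $\rho^k$. This is at most $\epsilon$ once $k\ge\kappa L$. The first phase reaches this depth while keeping the error at most $\|w^*\|$. The second phase reduces the error to $\delta\|w^*\|$.

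(First phase when $\ln q<114$) Run $\lceil\kappa L\rceil$ steps of StocFP with minibatch size $\lceil4\kappa\sigma^2\rceil$. By (9) and $\rho^2+1/\kappa\le1$, the error stays at most $\|w^*\|$. This uses $O((\kappa+\kappa^2\sigma^2)L)$ samples.

(First phase when $\ln q\ge114$) Let $t=\min\{(\ln q)/38,\ L\}$, so $t\ge3$. Let $n$ be the power of two in $[96\kappa t,192\kappa t)$. Use minibatches of size

$$g=\big\lceil\max\{\kappa\nu^2,\ \sigma^2n/t^2\}\big\rceil\le1+\kappa\nu^2+192\kappa\sigma^2/t .$$

Their averages satisfy Assumption 1 with $\sigma$ replaced by $t/\sqrt n$ and $\nu^2$ replaced by $1/\kappa$. Since $\rho^2+1/\kappa=1-\rho/\kappa\le(1-\frac1{4\kappa})^2$, we may take $\theta=1/(4\kappa)$. Then $\theta n\ge24t$, so Corollary 4.4 applies, with at most $e^{38t}\le q$ VJPs per sample.

Run $\lceil\kappa L/n\rceil$ blocks, which is at most $193\kappa L$ steps. Because $L/t\le1+38L/\ln q$, the number of samples is

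$$O\Big(\kappa^2\sigma^2+\Big(\kappa+\kappa^2\nu^2+\frac{\kappa^2\sigma^2}{\ln q}\Big)L\Big).$$

(Second phase) Continue with StocFP, using a minibatch of size $\lceil4\kappa\sigma^2\rho^{-m}\rceil$ at step $m=1,2,\dots$. By (9) and induction, the squared relative error after step $m$ is at most $\rho^{m+1}+\rho^m/\kappa=\rho^m$. Stop at the first $m\ge0$ with $\rho^m\le\delta^2$. This uses at most $1+2\kappa\ln(1/\delta)+8\kappa^2\sigma^2/\delta^2$ samples, and $\ln(1/\delta)\le L$.

All minibatches are disjoint, so the whole procedure is a mixture.

### D.2 Lower Bound

Let a mixture satisfy (4), so that $\mathbb E\|\hat w\|^2\le4\|w^*\|^2$. We bound $M$ below by each of the four terms. Note that $\ln(1/(18\epsilon))\ge L/3$.

(The term $\kappa^2\sigma^2L/(1+\ln q)$) Take $d\ge1+2\sigma^2/\nu^2$. Example 1 then obeys Assumption 1 on the whole interval in Theorem 4.5, because $\rho\ge1/2$. That theorem gives

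$$M\ge\frac{\kappa^2\sigma^2}{200(1+\ln q)}\ln\frac1{18\epsilon}.$$

(The term $\kappa^2\nu^2L$) Take $d=1$, $c=1$ and $\hat A=a\pm\nu$, which is admissible because $\nu\le\sigma$. At $a=a_0$, the degree-$j$ part of $\hat w$ involves at most $\binom Mj\le M^j/j!$ products of signs, and their coefficients sum to $\nu^jB_j$. As in Appendix C.3, $\mathbb E\hat w^2\ge\sum_jj!\,p_j^2/\Lambda^j$, now with $\Lambda=M/\nu^2$. Lemma C.4 gives

$$M\ge\frac2{49}\kappa^2\nu^2\ln\frac1{18\epsilon}.$$

(The term $\kappa L$) Let $\hat A=A$ be multiplication by a complex number $a$ on $\mathbb R^2\cong\mathbb C$. The bias condition gives $|G(a)|\le\epsilon$ on the whole disc $|a|\le\rho$. Since $\deg G\le M+1$, the maximum principle applied to $z^{M+1}G(\rho/z)$ gives $1=G(1)\le\epsilon\rho^{-(M+1)}$. Using $\ln(1/\rho)\le2/\kappa$, we get $M\ge\kappa L/2-1\ge\kappa L/4$.

(The term $\kappa^2\sigma^2/\delta^2$) The disc $|a-a_0|\le h$ lies inside $|a|\le\rho$. By the previous step, $|p(a)-(1-a)^{-1}|\le\epsilon\kappa$ on it. Cauchy's estimate gives $|p_1-\kappa^2/4|\le\epsilon\kappa^2$, so $p_1\ge\kappa^2/5$.

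In Example 1 at $a=a_0$, the degree-two part of $\hat w$ is orthogonal to constants. By (12) with $N_1\le M$,

$$\frac{\delta^2\kappa^2}4\ge\mathbb E\|\hat w-w^*\|^2\ge\frac{\sigma^2p_1^2}M .$$

Hence $M\ge4\kappa^2\sigma^2/(25\delta^2)$.

The largest of the four bounds is at least a quarter of their sum, which proves the theorem. $\square$
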